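\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumitem,microtype,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\pmin}{p^{\rm min}}
\newcommand{\CD}{{\rm CD}}
\newcommand{\ACD}{\overline{\rm CD}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the MSE Bound\\ Under Non-stationary Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

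\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of the {\em average treatment effect} (ATE) when the interference graph changes over time and every individual carries a rapidly mixing Markovian state.
In this setting, \citet{jia2025} bound the {\em mean squared error} (MSE) of a truncated Horvitz-Thompson estimator in terms of the average cluster degree of the design.
We give a short, self-contained proof of their theorem.
It rests on one observation: the bias bound for a term of the estimator remains valid after conditioning on an earlier term that is far from it.
This controls the bias and the covariances at once, and the theorem follows by counting the remaining pairs.
The argument also reduces the dependence on the inverse exposure probability from quadratic to linear.
\end{abstract}

\section{Introduction}
On an online platform, treating one user can change the outcomes of other users, and the change can outlast the treatment.
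Who affects whom also varies during the experiment, as people move and form new ties.
An error bound for such an experiment has to account for correlations that were created by past contacts and fade only gradually.

\citet{jia2025} obtained such a bound for $N$ individuals observed over $T$ rounds under an {\bf arbitrary} sequence of interference graphs.
They randomize over clusters that last $\ell$ rounds, and use a Horvitz-Thompson (HT) estimator $\wh\Delta^r$ that looks back $r$ rounds.
Their main result (Theorems 4.4 and 4.8 there) is that
\begin{equation}\label{eqn:target_var}
\Var\big(\wh\Delta^r\big)\le \frac{1+\sigma^2}{(\pmin)^2}\left(\frac1{NT}\cdot\frac{(\ell+r)^2}{\ell}\cdot\ACD+e^{-r/\tmix}\right)
\end{equation}
for all $\ell$ and $r$, and that for $\ell=r=2\tmix\log(NT)$,
\begin{equation}\label{eqn:target_mse}
{\rm MSE}=O\left(\frac{\tmix\log (NT)}{NT}\cdot 2^{4\CD_{\max}}\cdot\ACD\right).
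\end{equation}
Here $\tmix$ is the mixing time, $\sigma^2$ bounds the noise variance, $\pmin$ is a lower bound on the exposure probabilities, and $\ACD$ and $\CD_{\max}$ are the average and maximum cluster degree.

Their proof conditions on the whole treatment assignment and splits each covariance in two by the law of total covariance.
Both parts are traced back to the {\em last interaction time} (LIT) of the two individuals, and the bias is analyzed separately.
This takes seven lemmas and two auxiliary propositions.
We condition instead on the {\bf earlier} of the two terms in the covariance, and then a single proposition suffices.

\subsection{Our Contributions}
\begin{enumerate}
\item {\bf One Bound for Both Bias and Covariance.}
We show that the conditional mean of an HT term, given an earlier term far from it, lies in a fixed interval of length $2e^{-r/\tmix}$ that contains its target (Proposition~\ref{prop:key}).
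The proof uses the Markov property, the tower rule and one application of the mixing assumption.
It needs no decomposition of the covariance, no approximation of the earlier term and no LIT.
\item {\bf The MSE Bound at Full Strength.}
We deduce \eqref{eqn:target_var} with the prefactor $2(1+\sigma^2)/\pmin$, which never exceeds $(1+\sigma^2)/(\pmin)^2$ (Theorem~\ref{thm:var}).
We then deduce \eqref{eqn:target_mse} with $2^{2\CD_{\max}}$ in place of $2^{4\CD_{\max}}$ (Theorem~\ref{thm:mse}).
\end{enumerate}
The entire proof is in Section~\ref{sec:main}.
It uses neither the appendices nor any result of the papers discussed next.

\subsection{Related Work}
\noindent{\bf Spillover and Carryover Effects.}
HT estimation with exposure mappings is developed in \citet{aronow2017}, and is combined with cluster randomization in \citet{ugander2013} and \citet{leung2022}.
For switchback experiments, \citet{bojinov2023} assume that carryover has a bounded duration, whereas \citet{hu2022} assume the geometric mixing used here.

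\medskip
\noindent{\bf Spatio-temporal Interference.}
\citet{jia2023} analyze the same estimator on a static graph.
They prove the bias bound $2e^{-r/\tmix}$, and their variance bound is already linear in the inverse exposure probability.
More recently, \citet{chen2026} optimize designs under a linear network-temporal model, and \citet{du2026} estimates peer effects on evolving graphs.
These two works concern different models from the one studied here.

The closest work is \citet{jia2025}, which contains the only earlier proof of \eqref{eqn:target_var} and \eqref{eqn:target_mse} that we know of.
The model, the division of pairs according to extended time blocks, the count of close-by pairs and the lower bound on the exposure probability are all theirs.
What we replace is their analysis of the bias and the covariances.
Our argument also covers a case that their printed proof misses.
Their Proposition 4.2 decays in the distance from the {\em earlier} round to the LIT, so it does not yield their Corollary 4.3 when that distance is small.
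An untypeset note in their source file points to this case, and suggests decomposing only the later term and using the independence of recent and old treatments.
Our proof uses the same asymmetry between the two terms.

\medskip
\noindent{\bf Off-Policy Evaluation and Mixingales.}
Bounding a covariance through the conditional mean of the later variable is a classical technique, and underlies the mixingales of \citet{mcleish1975}.
Lagged conditional centering is used for switchback experiments by \citet{zeng2026}.
That weighting the last few actions almost removes the influence of the earlier history is the idea behind the partial-history importance weighting of \citet{hu2023}.
That a contracting kernel shrinks the range of a function goes back to \citet{dobrushin1956}.
Our contribution is to show that these standard ideas give the whole theorem, for arbitrary graph sequences.

\section{Formulation}
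We work in the model of \citet{jia2025}.
\begin{itemize}[itemsep=1pt, topsep=2pt]
\item {\bf Basics.}
There are $N$ individuals, $T$ rounds and two {\em arms} $0,1$.
The {\em treatment assignment} $W\in\{0,1\}^{N\times T}$ records the arm of each individual in each round.
\item {\bf Interference Graphs.}
Round $t$ has a deterministic graph $G_t$ on $[N]$.
The set $\N_t(i)$ consists of $i$ and its neighbors in $G_t$.
\item {\bf Markovian States.}
Given $W=w$, the state sequences $(S_{it})_t$ of the individuals $i\in[N]$ are independent Markov chains on a space $\mathcal S$.
The law $f_i$ of $S_{i1}$ does not depend on $w$.
The step from $S_{it}$ to $S_{i,t+1}$ has a kernel $P^w_{it}$ that depends on $w$ only through $w_{\N_t(i),t}$.
\item {\bf Outcomes.}
The experimenter observes
\[Y_{it}=\mu_{it}\big(S_{it},W_{\N_t(i),t}\big)+\eps_{it},\]
where $\mu_{it}$ takes values in $[0,1]$.
The noise array $\eps=(\eps_{it})$ is independent of the treatments and states, and each entry has mean $0$ and variance at most $\sigma^2$.\footnote{The entries may depend on each other in any way. This covers both the common noise $\eps_t$ in Section 2 of \citet{jia2025} and the individual noise $\eps_{it}$ in their appendices.}
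\end{itemize}

\begin{assumption}[Rapid Mixing]\label{assu:mix}
For some $\tmix>0$, all $i,t,w$ and all distributions $f,f'$ on $\mathcal S$,
\[d_{\rm TV}\big(fP^w_{it},\,f'P^w_{it}\big)\le e^{-1/\tmix}\cdot d_{\rm TV}(f,f').\]
\end{assumption}

We have stated the independence of the chains and the mixing condition as in Assumptions 3 and 4 of \citet{jia2023}, whose model \citet{jia2025} extend; see Appendix~\ref{sec:conventions}.

To treat the first rounds like all others, for $t\le0$ we set $\N_t(i)=\emptyset$, $S_{it}\sim f_i$ and $P^w_{it}(s,\cdot)=f_i$.
These kernels satisfy Assumption~\ref{assu:mix} and leave the experiment unchanged.

\begin{definition}[Average Treatment Effect]
The ATE is
\[\Delta=\frac1{NT}\sum_{i\in[N],\,t\in[T]}\Delta_{it},\quad\text{where}\quad \Delta_{it}=\E[Y_{it}\mid W=\one]-\E[Y_{it}\mid W=\mathbf 0].\]
\end{definition}

\section{Preliminaries}
We recall from \citet{jia2025} the design, the estimator and the degrees that appear in the bound.
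Fix integers $\ell\ge1$ and $r\ge0$, with $\ell$ dividing $T$.

\subsection{Design and Estimator}
\begin{definition}[Vertical Design]
For $k=1,\dots,T/\ell$, the $k$-th {\em time block} is $I_k=\{(k-1)\ell+1,\dots,k\ell\}$, and $\Pi_k$ is a partition of $[N]$ into {\em spatial blocks}.
The sets $B\times I_k$ with $B\in\Pi_k$ are the {\em clusters}.
Each cluster draws an independent ${\rm Ber}(1/2)$ arm, and $W_{it}$ is the arm of the cluster containing $(i,t)$.
\end{definition}

\begin{definition}[Exposure Mapping]
The {\em spatio-temporal neighborhood} of $(i,t)$ with radius $r$ is
\[\N^r(it)=\bigcup_{\tau=t-r}^t\N_\tau(i)\times\{\tau\}.\]
The {\em exposure mapping} $X^r_{ita}$ is the indicator that $W$ equals $a$ everywhere on $\N^r(it)$.
Its mean $p^r_{it}$, which is the same for both arms, is the {\em exposure probability}.
\end{definition}

Since $(i,t)\in\N^r(it)$, we have $X^r_{it1}X^r_{it0}=0$ and $p^r_{it}\le 1/2$.

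\begin{definition}[Horvitz-Thompson Estimator]
Let $\wh Y^r_{ita}=X^r_{ita}Y_{it}/p^r_{it}$.
The {\em HT terms} and the {\em HT estimator} are
\[\wh\Delta^r_{it}=\wh Y^r_{it1}-\wh Y^r_{it0}\quad\text{and}\quad\wh\Delta^r=\frac1{NT}\sum_{i\in[N],\,t\in[T]}\wh\Delta^r_{it}.\]
We write ${\rm MSE}=\E[(\wh\Delta^r-\Delta)^2]$.
\end{definition}

\subsection{Clustering-Induced Graphs and Cluster Degree}
Say that $i$ {\em touches} the cluster $B\times I_k$ if $\N_\tau(i)$ meets $B$ for some $\tau\in I_k$.
In particular, every member of $B$ touches it.

\begin{definition}[Clustering-Induced Graph]
The edge set $F_k$ of the $k$-th {\em clustering-induced graph} consists of the pairs $(i,i')$ that touch a common cluster of time block $k$.
It includes every $(i,i)$.
The {\em cluster degree} is $\CD_k(i)=|\{i':(i,i')\in F_k\}|$, and
\[\ACD=\frac{\ell}{NT}\sum_{i,k}\CD_k(i),\qquad \CD_{\max}=\max_{i,k}\CD_k(i).\]
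\end{definition}

\section{Main Result: A Short Proof of the MSE Bound}\label{sec:main}
We bound the conditional bias of one HT term, and then sum over pairs of terms.
Throughout, $\pmin>0$ is any number with $p^r_{it}\ge\pmin$ for all $i,t$, and
\[\delta=e^{-r/\tmix},\qquad M=\frac{2(1+\sigma^2)}{\pmin}.\]
Because $\pmin\le1/2$, we have $4\le M\le(1+\sigma^2)/(\pmin)^2$.

\subsection{Conditional Bias}
\begin{definition}[Close-by Pairs]
Two points $(i,t)$ and $(i',t')$ are {\em close-by} if, for some $k$,
\[(i,i')\in F_k\quad\text{and}\quad t,t'\in\{(k-1)\ell+1,\dots,k\ell+r\}.\]
Otherwise they are {\em far apart}.
\end{definition}

If two points are far apart, then the clusters that determine the exposure of the later one avoid the {\bf entire} history of the earlier one.
The earlier term may still carry information about the state of the later individual $r$ rounds back, but by mixing, that state hardly matters.

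\begin{proposition}[Conditional Bias Bound]\label{prop:key}
For each $(i,t)$ there is a deterministic interval $J_{it}$ of length $2\delta$ that contains $\Delta_{it}$ and has the following property.
If $V$ is a constant, or $V=\wh\Delta^r_{i't'}$ where $t'\le t$ and $(i,t),(i',t')$ are far apart, then
\[\E\big[\wh\Delta^r_{it}\mid V\big]\in J_{it}\quad\text{almost surely.}\]
\end{proposition}

\begin{proof}
Write $X_a=X^r_{ita}$, $p=p^r_{it}$ and $U=(V,\eps)$.

\smallskip\noindent{\bf Step 1: Independence.}
We claim that
\begin{enumerate}[label=(\roman*), noitemsep, topsep=2pt]
\item $U$ is independent of $X_a$, and
\item $U$ is conditionally independent of $S_{it}$ given $(W,S_{i,t-r})$.
\end{enumerate}
Both are clear for constant $V$, so let $V=\wh\Delta^r_{i't'}$.

The indicator $X_a$ is determined by the arms of the clusters that meet $\N^r(it)$.
The law of $U$ given $W$ is determined by the arms of the clusters that meet $\N^{t'}(i't')$, the whole history of $i'$ up to round $t'$.
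A cluster $B\times I_k$ meeting both sets would give
\[(i,i')\in F_k\quad\text{and}\quad(k-1)\ell<t'\le t\le k\ell+r,\]
so the two points would be close-by.
The two families of clusters are therefore disjoint, and (i) holds because distinct clusters have independent arms.

For (ii), note that $U$ is a function of $W$, $\eps$ and $S_{i't'}$.
If $i'\ne i$, then (ii) holds because the chains are independent given $W$.
If $i'=i$, let $I_k$ contain $t'$.
Since $(i,i)\in F_k$ and the points are far apart, we have $t-r>k\ell\ge t'$, and (ii) is the Markov property.

\smallskip\noindent{\bf Step 2: Mixing.}
Let $g_a(s)$ be the mean outcome of $i$ in round $t$ when its chain is started from state $s$ in round $t-r$ and everyone receives arm $a$:
\[g_a=P^{a\one}_{i,t-r}\cdots P^{a\one}_{i,t-1}\,\mu_{it}(\cdot,a\one).\]
By Assumption~\ref{assu:mix}, these $r$ kernels send any two starting states to laws within TV-distance $\delta$.
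Since $0\le\mu_{it}\le1$, all values of $g_a$ lie in a closed interval $J_a$ of length $\delta$.
So does $\E[Y_{it}\mid W=a\one]$, which is an average of $g_a$.
Hence $J_{it}:=\{x-y: x\in J_1,\ y\in J_0\}$ has length $2\delta$ and contains $\Delta_{it}$.

\smallskip\noindent{\bf Step 3: Averaging.}
When $X_a=1$, individual $i$ sees only arm $a$ in rounds $t-r,\dots,t$.
So (ii) gives $\E[X_aY_{it}\mid W,S_{i,t-r},U]=X_a\,(g_a(S_{i,t-r})+\eps_{it})$.
By (i), the nonnegative weight $X_a/p$ has conditional mean $1$ given $U$.
Therefore
\begin{equation}\label{eqn:average}
\E\big[\wh Y^r_{ita}\mid U\big]-\eps_{it}=\E\left[\frac{X_a}{p}\,g_a(S_{i,t-r})\ \middle|\ U\right]\in J_a.
\end{equation}
When we subtract the case $a=0$ from the case $a=1$, the noise cancels, and we get $\E[\wh\Delta^r_{it}\mid U]\in J_{it}$.
Taking the conditional expectation given $V$ completes the proof.
\end{proof}

\begin{corollary}[Bias and Covariance]\label{coro:cov}
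We have $|\E[\wh\Delta^r]-\Delta|\le2\delta$.
Moreover, $|\Cov(\wh\Delta^r_{it},\wh\Delta^r_{i't'})|$ is at most $M$ for every pair of points, and at most $M\delta$ if they are far apart.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:key} with constant $V$ shows that $\E[\wh\Delta^r_{it}]$ and $\Delta_{it}$ both lie in $J_{it}$, which gives the bias bound.
Next, since $\E[Y_{it}^2\mid W]\le1+\sigma^2$,
\[\E\big[(\wh\Delta^r_{it})^2\big]=\E\left[\frac{X^r_{it1}+X^r_{it0}}{(p^r_{it})^2}\,Y_{it}^2\right]\le\frac{2(1+\sigma^2)}{p^r_{it}}\le M.\]
The bound for every pair follows by Cauchy-Schwarz.
For a far-apart pair, assume by symmetry that $t'\le t$, and let $V=\wh\Delta^r_{i't'}$.
Both $\E[\wh\Delta^r_{it}\mid V]$ and $\E[\wh\Delta^r_{it}]$ lie in $J_{it}$, so
\begin{equation}\label{eqn:cov}
\big|\Cov(\wh\Delta^r_{it},V)\big|=\Big|\E\Big[\big(\E[\wh\Delta^r_{it}\mid V]-\E[\wh\Delta^r_{it}]\big)\,V\Big]\Big|\le2\delta\,\E|V|\le2\delta\sqrt M\le M\delta,
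\end{equation}
where the last step uses $M\ge4$.
\end{proof}

\subsection{Main Result}
\begin{theorem}[Variance Bound]\label{thm:var}
Under Assumption~\ref{assu:mix}, for every sequence of interference graphs, every vertical design and every $r$,
\[\Var\big(\wh\Delta^r\big)\le\frac{2(1+\sigma^2)}{\pmin}\left(\frac1{NT}\cdot\frac{(\ell+r)^2}\ell\cdot\ACD+e^{-r/\tmix}\right).\]
In particular, \eqref{eqn:target_var} holds.
\end{theorem}

\begin{proof}
The variance is the average of $\Cov(\wh\Delta^r_{it},\wh\Delta^r_{i't'})$ over all $(NT)^2$ ordered pairs of points.
There are $\sum_{i,k}\CD_k(i)=(NT/\ell)\,\ACD$ triples $(i,i',k)$ with $(i,i')\in F_k$, and each accounts for at most $(\ell+r)^2$ close-by pairs.
By Corollary~\ref{coro:cov},
\[\Var\big(\wh\Delta^r\big)\le M\cdot\frac{(NT/\ell)\,\ACD\,(\ell+r)^2}{(NT)^2}+M\delta.\qedhere\]
\end{proof}

\subsection{Exposure Probability and the MSE}
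It remains to express $\pmin$ through the cluster degrees and to add the squared bias.

\begin{theorem}[MSE Bound]\label{thm:mse}
Under Assumption~\ref{assu:mix}, if $\ell=r\ge\tmix\log(NT)$, then
\[{\rm MSE}\le12(1+\sigma^2)\cdot\frac{\ell}{NT}\cdot2^{2\CD_{\max}}\cdot\ACD.\]
In particular, $\ell=r=2\tmix\log(NT)$ gives \eqref{eqn:target_mse}.
\end{theorem}

\begin{proof}
If $i$ touches $B\times I_k$, then $(i,j)\in F_k$ for every $j\in B$.
The spatial blocks in $\Pi_k$ are disjoint, so $i$ touches at most $\CD_k(i)$ clusters of time block $k$.
Since $\ell=r$, the rounds $t-r,\dots,t$ meet at most two time blocks.
Thus $\N^r(it)$ meets at most $2\CD_{\max}$ clusters, and we may take $\pmin=2^{-2\CD_{\max}}$.

By Corollary~\ref{coro:cov}, the squared bias is at most $4\delta^2\le M\delta$.
Also $\delta\le1/(NT)\le\ell\,\ACD/(NT)$.
Theorem~\ref{thm:var} now gives
\[{\rm MSE}\le M\left(\frac{4\ell\,\ACD}{NT}+2\delta\right)\le\frac{6M\ell\,\ACD}{NT}.\qedhere\]
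\end{proof}

\begin{remark}[Random Graphs]
Suppose the graphs are random and independent of the treatments, and the model holds conditionally on them.
Then both theorems hold conditionally on the graphs, with the ATE, the exposure probabilities and the cluster degrees of the realized sequence.
\end{remark}

\appendix
\section{Covariance Decay from the Last Interaction Time}
The main result does not need the LIT, but \citet{jia2025} regard the decay of covariances from the LIT as interesting in its own right.
Our argument yields such a bound if the chain is started earlier.
Let $\tau^\star$ be the largest $k\ell$ such that $(k-1)\ell<t'$ and $(i,i')\in F_k$, and let $\tau^\star=0$ if there is no such $k$.

\begin{proposition}[Decay from the LIT]
If $t'\le t$ and $h:=t-\tau^\star-1\ge r$, then
\[\big|\Cov(\wh\Delta^r_{it},\wh\Delta^r_{i't'})\big|\le Me^{-h/\tmix}.\]
\end{proposition}

\begin{proof}
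Use the notation of the proof of Proposition~\ref{prop:key}, with $V=\wh\Delta^r_{i't'}$.
The set $\N^h(it)$ involves only rounds after $\tau^\star$, so no cluster meets both it and $\N^{t'}(i't')$.
If $i'=i$, we also have $t'\le\tau^\star<t-h$.
As in Step 1, $U$ is independent of $W_{\N^h(it)}$, and is conditionally independent of $S_{it}$ given $(W,S_{i,t-h})$.

Let $g^w=P^w_{i,t-h}\cdots P^w_{i,t-1}\,\mu_{it}(\cdot,w_{\N_t(i),t})$ and $m(w)=\inf_s g^w(s)$.
As in Step 2, $0\le g^w-m(w)\le e^{-h/\tmix}$.
Both $X_a$ and $m(W)$ are functions of $W_{\N^h(it)}$, so \eqref{eqn:average} becomes
\[\E\big[\wh Y^r_{ita}\mid U\big]-\eps_{it}=\E\left[\frac{X_a}p\,g^W(S_{i,t-h})\ \middle|\ U\right]\in\E\left[\frac{X_a}p\,m(W)\right]+\big[0,e^{-h/\tmix}\big].\]
Hence $\E[\wh\Delta^r_{it}\mid V]$ lies in a deterministic interval of length $2e^{-h/\tmix}$, and we conclude as in \eqref{eqn:cov}.
\end{proof}

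\section{Two Conventions in the Formulation}\label{sec:conventions}
Our formulation fixes the reading of \citet{jia2025} in two places.
In each, \eqref{eqn:target_var} would be false under the looser reading.
Both examples have no edges, singleton spatial blocks, no noise and $\ell=r$, so that $\ACD=1$ and we may take $\pmin=1/4$.
The states are binary and independent of $W$, and $Y_{it}=S_{it}W_{it}$.
Given the states, $\wh\Delta^r$ then has mean $\bar S=\frac1{NT}\sum_{i,t}S_{it}$, so $\Var(\wh\Delta^r)\ge\Var(\bar S)$.

\paragraph{The Mixing Constant.}
Their Assumption 2.1 is printed with $\|f-f'\|_1=2d_{\rm TV}(f,f')$ on the right-hand side, while the proof of their Lemma A.1 uses our Assumption~\ref{assu:mix}.
The printed version admits the identity kernel with $\tmix=1/\log2$.
With this kernel, $N=1$ and a ${\rm Ber}(1/2)$ initial state, we have $\Var(\bar S)=1/4$.
Yet for $T=r^2$, the right-hand side of \eqref{eqn:target_var} tends to $0$ as $r\to\infty$.

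\paragraph{Independence of the Chains.}
They let an individual's next state depend only on its current state and on the treatments of its neighbors.
We read this as independence of the chains given $W$.
Prescribing only the law of each chain separately is not enough.
Suppose all individuals share one state, drawn afresh from ${\rm Ber}(1/2)$ in each round.
Then Assumption~\ref{assu:mix} holds for every $\tmix>0$, and $\Var(\bar S)=1/(4T)$.
For fixed $T$ and $r=1$, this contradicts \eqref{eqn:target_var} once $N$ is large and $\tmix$ is small.

\end{document}
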